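\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hr}{\mathfrak{h}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Probing Limits of Model-Free Learning of\\ Optimal Two-Stage IRS Beamformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive Intelligent Reflecting Surface (IRS) can be tuned without a channel model by observing the effective channel at a few configurations per coherence block. With three such probes, the ZoSGA method of Hashmi, Pougkakiotis and Kalogerias reaches a near-stationary point of the ergodic sumrate in polynomially many blocks. We show that, in the worst case over fading laws, no method with this access can upgrade that guarantee to near-optimality. This holds for the standard cascaded channel, with noiseless probes and unlimited computation. For one single-antenna link with $S$ IRS elements and peak SNR $B^2\ge1$, where all assumptions behind ZoSGA are met, coming within $\epsilon$ nats of the optimum takes $S^{\Theta(D)}$ blocks, where $D=B\ln(1/\epsilon)$. The two bounds hold when $\epsilon B^2$ is below an absolute constant, $S\ge D^3$, and each block has at most $D/60$ adaptive probes. With $S+1$ probes, $\widetilde{\mathcal O}(S\epsilon^{-2})$ blocks suffice. For $K\ge2$ users and $M\ge2$ antennas at high SNR, with probes fixed at the start of each block, the loss becomes multiplicative. A bounded number of probes and any fixed polynomial number of blocks then lose a factor of order $\ln\min\{K,M\}$, which is the order guaranteed by random phases.
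\end{abstract}

\section{Introduction}

An IRS reshapes a wireless channel through many passive reflecting elements. Since the elements neither send nor receive pilots, the individual reflected paths are expensive to estimate. What is readily measured is the \emph{effective} channel produced by the current configuration. This motivates two-stage designs, in which the IRS is set once to maximize an average rate and the precoder reacts to every channel realization \cite{zhao}.

Hashmi, Pougkakiotis and Kalogerias \cite{hpk} showed that such a design can be learned from effective channels alone. Their Zeroth-order Stochastic Gradient Ascent (ZoSGA) uses three channel estimates per coherence block. It finds an $\epsilon$-stationary configuration in a number of blocks polynomial in $S$ and $1/\epsilon$. On the strength of simulations, in which it clearly beats a randomly configured IRS, they also describe its output as near-optimal.

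We ask whether any method with this access can \emph{guarantee} near-optimality. There is reason for hope. The cascaded channel is affine in the reflection coefficients, the utility is known, and a number of blocks linear in $S$ suffices when the whole cascade is observed. The question is therefore how much is lost by observing only a few effective channels.

\textit{\textbf{Prior Art on Limits of Model-Free Learning:}} The extensions of ZoSGA to inexact precoders \cite{inexact1,inexact2} also concern stationarity. So do the recent zeroth-order lower bounds \cite{xia,zhang}, which include $\Omega(d\epsilon^{-4})$ for smooth problems in dimension $d$. Global optimization of an arbitrary smooth black box is exponentially hard \cite{ny}, but that argument does not apply to affine channels. On the positive side, blind beamforming configures an IRS for a fixed single-user channel from polynomially many measurements \cite{ren}.

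The closest work we know is that of Bullins, Hazan and Koren \cite{bhk}. They show that seeing few \emph{coordinates} of each example limits the precision of linear prediction under certain losses. An IRS probe is stronger, because it is an exact linear measurement of all paths at once. Our constructions borrow three ideas: planting a solution behind limited independence \cite{fpv}, hiding a direction by quadrature and moment matching \cite{dks}, and estimating a functional through polynomial approximation \cite{lns}. The weakness of linear precoding on ill-conditioned channels, which we use in the multiuser case, was shown for two users in \cite{lys}. Logarithmic extremal gains for a different comparison appear in \cite{cwj}.

\textit{\textbf{Contributions:}} Our main result (Section~\ref{sec:single}) concerns one single-antenna link with peak SNR $B^2\ge1$, a class covered by the theory of \cite{hpk}. Let $D=B\ln(1/\epsilon)$. If $\epsilon B^2$ is small, $S\ge D^3$, and there are at most $D/60$ probes per block, then the minimax number of blocks for $\epsilon$-optimality lies between $S^{D/21}$ and $S^{4D}$. The exponent is thus determined up to a constant factor, in both the SNR and the accuracy. The lower bound rests on two facts. A fading law built on a zero of a Bessel function can reward one hidden configuration through a $k$-way interaction only. Moreover, $q$ exact adaptive probes essentially locate no more than $q$ of the $k$ elements involved.

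We then show that the loss can be a large fraction of the rate (Section~\ref{sec:multi}). This part assumes high SNR and probes that are fixed at the start of each block, as in ZoSGA. Let $r=\min\{K,M\}\ge2$ and $\hr=1+\frac12+\dots+\frac1r$. For fixed $m$, a three-probe learner with $o(S^{4m-2})$ blocks loses a factor arbitrarily close to $1+(\hr-1)/m$ on some cascaded network. If paths may reflect up to $\sqrt S$ times, a factor arbitrarily close to $\hr$ persists for $e^{\Omega(\sqrt S)}$ blocks. Random phases attain the factor $\hr$ up to an additive term that does not depend on the SNR.

\paragraph*{Notation} Rates are in nats. We write $\D$ and $\T$ for the closed unit disc and the unit circle, and $\|\cdot\|$ for the Euclidean or operator norm. For $s,y\in\C$ we set $\langle s,y\rangle=\Re(\bar sy)$. The Kullback--Leibler and chi-square divergences are $\KL$ and $\chi^2$.

\section{Problem Formulation and Preliminary Results}

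\subsection{Problem Formulation}

An access point with $M$ antennas serves $K$ single-antenna users. The IRS elements have reflection coefficients $\theta\in\D^S$. The effective channel in state $\omega$ is $H(\theta,\omega)\in\C^{K\times M}$, normalized to unit transmit power and unit noise. A network is \emph{cascaded} if
\begin{equation}\label{eq:cascade}
H(\theta,\omega)=H_0(\omega)+\sum_{i=1}^S\theta_iH_i(\omega),\qquad \operatorname{rank}H_i(\omega)\le1\quad(i\ge1).
\end{equation}
This is the channel structure of \cite[Section V-A]{hpk}, with an arbitrary fading law. More generally, a network has \emph{order $L$} if the entries of $H(\cdot,\omega)$ are polynomials of degree at most $L$, which allows paths with up to $L$ reflections. Its peak amplitude is $B(\omega)=\max_{\theta\in\D^S}\|H(\theta,\omega)\|$.

The second stage selects the best linear precoder, and the first stage maximizes the mean of the resulting sumrate:
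\[
R(H)=\max_{\|W\|_F\le1}\sum_{i=1}^K\ln\bigg(1+\frac{|(HW)_{ii}|^2}{1+\sum_{j\ne i}|(HW)_{ij}|^2}\bigg),\qquad
f(\theta)=\E\,R(H(\theta,\omega)),\qquad f^*=\sup_{\theta\in\D^S}f(\theta).
\]
This is problem (2SSRM) of \cite{hpk} with unit weights. Letting the receivers cooperate and applying the Cauchy--Binet formula gives the standard bound
\begin{equation}\label{eq:coop}
R(H)\le\ln\det(I+HH^{\mathsf H})=\ln\sum_{p}|p|^2,
\end{equation}
where $p$ runs over all square minors of $H$, including the empty minor $1$.

\subsection{Assumptions}

\begin{assumption}[Probing]\label{as:probe}
The states $\omega_1,\dots,\omega_N$ of the $N$ blocks are i.i.d.\ with an unknown law. In block $t$, a \emph{$q$-probe learner} observes $H(\theta,\omega_t)$ exactly at $q$ configurations $\theta$. Each may depend on all earlier observations and on private randomness. The learner finally outputs $\hat\theta\in\D^S$, and its \emph{loss} is $f^*-\E f(\hat\theta)$.
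\end{assumption}

Assumption~\ref{as:probe} is in force throughout. A learner is a \emph{batch} learner if it picks the $q$ probes of each block before that block starts. ZoSGA is a batch three-probe learner.

\begin{assumption}[Bounded single link]\label{as:link}
We have $K=M=1$ and $H(\theta,\omega)=a_0+\sum_ia_i\theta_i$, where $\sum_{i=0}^S|a_i|\le B$ almost surely.
\end{assumption}

Let $N^*(S,q,B,\epsilon)$ be the least $N$ for which some $q$-probe learner has loss at most $\epsilon$ on every network satisfying Assumption~\ref{as:link}.

\begin{remark}
Under Assumption~\ref{as:link}, $R(H)=\ln(1+|H|^2)$. In amplitude and phase coordinates, both $H$ and $R(H)$ are smooth, and their values, gradients and Hessians are bounded in terms of $B$ alone. Hence conditions (A1)--(A5) of \cite{hpk} hold, and the second stage is solved by transmitting at full power. The stationarity guarantee of ZoSGA applies to this whole class.
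\end{remark}

\subsection{Technical Results}

Both lower bounds compare a law $P_\sigma$, indexed by a random secret $\sigma$, with a reference law $P_0$. We use the following standard change of measure.

\begin{lemma}\label{lem:change}
Suppose that, for every admissible deterministic way of probing one block, the laws $Q_0,Q_\sigma$ of the observations satisfy $\E_\sigma\KL(Q_0\|Q_\sigma)\le\kappa$. Then, for any measurable family of sets $A_\sigma\subset\D^S$,
\[
\E_\sigma P_\sigma(\hat\theta\in A_\sigma)\le\sup_\theta\Pr\nolimits_\sigma(\theta\in A_\sigma)+\sqrt{N\kappa/2}.
\]
Moreover, if two probability measures satisfy $Q\ge\delta Q_0$, then $\KL(Q_0\|Q)\le\min\{\ln(1/\delta),\,\chi^2(Q\|Q_0)/\delta\}$.
\end{lemma}
\begin{proof}
Condition on the private randomness. Under $P_0$ the transcript is independent of $\sigma$. By the chain rule, the divergence from the transcript law under $P_0$ to that under $P_\sigma$ therefore has mean at most $N\kappa$. Pinsker's and Jensen's inequalities give the first claim. For the second, the bound $\ln(1/\delta)$ is immediate. The other bound follows by applying $-\ln x\le(1-x)+(1-x)^2/x$ to $x=dQ/dQ_0\ge\delta$.
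\end{proof}

The next lemma is our benchmark. It shows that the obstacles below come from limited probing.

\begin{lemma}\label{lem:full}
Let $B\ge1$ and $\epsilon\in(0,1)$. On cascaded networks with $\E B(\omega)^2\le B^2$, a batch $(S+1)$-probe learner attains loss $\epsilon$ with $\mathcal O(K^2S\epsilon^{-2}\ln^3(2KB/\epsilon))$ blocks.
\end{lemma}
\begin{proof}
Affinely independent probes reveal $H(\cdot,\omega)$. Replace the rate by zero when $B(\omega)>B'=4KB^2/\epsilon$. Since $R(H)\le K\ln(1+\|H\|^2)\le K\|H\|$, this lowers $f$ by at most $\epsilon/4$.

Each user's rate is a difference of two terms $\ln(1+x^2)$, where $x$ is the norm of part of a row of $HW$. Hence $R$ is $2K$-Lipschitz, and the truncated rate is $4KB'$-Lipschitz in $\|\theta\|_\infty$. Maximize its empirical mean over a net of mesh $\epsilon/(16KB')$. The net has log-cardinality $\mathcal O(S\ln(2KB/\epsilon))$, and the truncated rate lies in $[0,K\ln(1+B'^2)]$. By Hoeffding's inequality, the stated number of blocks makes the expected maximal error on the net at most $\epsilon/4$.
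\end{proof}

\section{Hard Instances and Complexity Analysis}\label{sec:single}

\subsection{A Fading Law with a Hidden Optimum}

Fix an even integer $k$ with $2\le k\le S$, and set
\[
b=B/k,\qquad \tau=1/(5\sqrt k),\qquad n=\tbinom Sk.
\]
Under $P_0$, a uniformly random $k$-subset $I\subset\{1,\dots,S\}$ is active. The gains $a_i$, $i\in I$, are independent and uniform on the annulus $(1-\tau)b\le|z|\le b$. All other gains, including $a_0$, vanish.

Let $\xi=2.404\ldots$ be the first positive zero of the Bessel function $J_0$, and let $\psi(z)=\exp(\mathrm i\,\xi\,\Re z/|z|)$. The mean of $\psi$ over any circle centered at $0$ is $J_0(\xi)=0$. For $\sigma\in\T^S$ we can therefore define a probability law $P_\sigma$ by
\begin{equation}\label{eq:planted}
\frac{dP_\sigma}{dP_0}=1-\tfrac12\Re\Psi_\sigma,\qquad \Psi_\sigma(I,a)=\prod_{i\in I}\psi(\sigma_ia_i).
\end{equation}
All these laws satisfy Assumption~\ref{as:link}. We draw $\sigma$ uniformly from $\T^S$. If $I\ne I'$, averaging over one $\sigma_i$ with $i\in I\setminus I'$ gives zero, so
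\begin{equation}\label{eq:orth}
\big|\E_\sigma\Psi_\sigma(I,a)\overline{\Psi_\sigma(I',a')}\big|\le\mathbf 1\{I=I'\}.
\end{equation}
Write $f_0$ and $f_\sigma=f_0+\Delta_\sigma$ for the objectives under $P_0$ and $P_\sigma$.

\begin{lemma}\label{lem:gap}
Every point of $\T^S$ maximizes $f_0$. With $g=e^{-3k/B}/(48k)$, we have
\[
\Delta_\sigma(\sigma)\ge g/2,\qquad\text{and}\qquad \E_\sigma\Delta_\sigma(\theta)^2\le B^2/(4n)\quad\text{for every fixed }\theta\in\D^S.
\]
\end{lemma}
\begin{proof}
Let $\varphi(y)=\ln(1+|y|^2)$, which is subharmonic. In each $\theta_i$, the function $f_0$ is subharmonic and rotation invariant, hence nondecreasing in $|\theta_i|$. This proves the first claim.

By \eqref{eq:planted}, $\Delta_\sigma(\theta)=-\frac12\Re\,\E_0[\Psi_\sigma\varphi(a^\tp\theta)]$. Write the squared modulus of this expectation using two independent copies of $(I,a)$. The last claim then follows from \eqref{eq:orth} and $0\le\varphi(a^\tp\theta)\le B$.

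It remains to bound $\Delta_\sigma(\sigma)$. Start from $\varphi(y)=\int_0^\infty(1-e^{-u|y|^2})e^{-u}\,du/u$, and write $e^{-u|y|^2}$ as a Gaussian characteristic function. This gives
\[
\varphi(y)=\int_\C(1-\cos\langle s,y\rangle)\,w(s)\,ds,\qquad
w(s)=\int_0^\infty\frac{e^{-u-|s|^2/(4u)}}{4\pi u^2}\,du=\frac{K_1(|s|)}{\pi|s|}\ge\frac{e^{-|s|}}{\pi|s|^2}.
\]
Here $K_1(x)=\int_1^\infty e^{-xt}\,t(t^2-1)^{-1/2}\,dt\ge e^{-x}/x$ is the modified Bessel function. For $z$ uniform on the annulus, let
\[
\widehat\psi(s)=\E\,\psi(z)e^{-\mathrm i\langle s,z\rangle}=\E\,J_0\big(\big|\xi-|z|s\big|\big),
\]
which is real. Under $P_0$, the variables $\sigma_ia_i$, $i\in I$, are independent copies of $z$, and $\E_0\Psi_\sigma=0$. Fubini's theorem and the symmetry of $w$ yield
\[
\Delta_\sigma(\sigma)=\frac12\int_\C\widehat\psi(s)^k\,w(s)\,ds.
\]
The integrand is nonnegative because $k$ is even. We may thus restrict the integral to the disc $|s-\xi/b|\le1/(2b\sqrt k)$. On this disc $|s|\le3/b$, and
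\[
\big|\xi-|z|s\big|\le\xi\tau+1/(2\sqrt k)\le1/\sqrt k.
\]
Since $J_0(x)\ge1-x^2/4$, we obtain $\widehat\psi(s)^k\ge(1-\frac1{4k})^k\ge\frac34$. The integral is therefore at least
\[
\frac34\cdot\frac{\pi}{4b^2k}\cdot\frac{b^2e^{-3/b}}{9\pi}=g.\qedhere
\]
\end{proof}

\subsection{What One Block Reveals}

By \eqref{eq:orth}, a block is informative about $\sigma$ only to the extent that it identifies the whole active set. Exact probes with widely spread amplitudes can certainly locate some active elements. We show that, in effect, each probe locates at most one.

\begin{lemma}\label{lem:block}
For any deterministic adaptive choice of $q$ probes in one block,
\[
\E_\sigma\KL(Q_0\|Q_\sigma)\le\frac{(1+5Sk^{5/2})^q}{2n}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: A record that determines the observations.} We run Gaussian elimination on the probes, with pivots in $I$. From the $t$-th probe, subtract the combination of previously retained vectors that makes it vanish at all previous pivots. Call the result $v^t$. If $v^t$ vanishes on $I$, record the symbol $\varnothing$ and discard $v^t$. Otherwise retain $v^t$, let the pivot $i_t$ be the first index maximizing $|v^t_i|$ over $i\in I$, and record $(i_t,c_t)$, where
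\begin{equation}\label{eq:shear}
c_t=\frac{a^\tp v^t}{v^t_{i_t}}=a_{i_t}+\sum_{\substack{i\in I\text{ not a pivot}\\ \text{at steps }1,\dots,t}}\frac{v^t_i}{v^t_{i_t}}\,a_i,\qquad |c_t|\le kb.
\end{equation}
The retained vectors are triangular on the pivots with nonzero diagonal, so the subtraction is uniquely defined. By induction, the first $t-1$ entries of the record determine the $t$-th probe and $v^t$. The $t$-th entry then determines $a^\tp v^t$, and hence the $t$-th observation. By data processing, it suffices to bound the divergence for the full record $Z$.

\emph{Step 2: One measure dominates all active sets.} Each entry of $Z$ lies in $\{\varnothing\}\cup(\{1,\dots,S\}\times kb\,\D)$. Give $\varnothing$ mass one, and give each of the $S$ discs Lebesgue measure divided by $\pi b^2\tau$. Let $\mu$ be the $q$-fold product of this measure. Its total mass is
\[
|\mu|=(1+Sk^2/\tau)^q=(1+5Sk^{5/2})^q.
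\]
We claim that under $P_0$, given $I$, the record has a density $p_I\le1$ with respect to $\mu$.

Fix $I$ and a pattern of pivots and symbols $\varnothing$, and condition on the gains outside the pivots. The pivot gains are independent, each with density at most $1/(\pi b^2\tau)$. With the pattern fixed, the sum in \eqref{eq:shear} is a measurable function of the earlier $c$'s and the later pivot gains; define it as zero where the elimination is undefined. Replacing $a_{i_t}$ by $c_t$, in increasing order of $t$, is then a composition of shears. By Fubini's theorem, it preserves Lebesgue measure. So the vector of $c$'s obeys the same joint density bound as the pivot gains. Restricting to the event that the pattern occurs only lowers this density, which proves the claim.

\emph{Step 3: Averaging over the secret.} Under $P_0$, the record has density $\bar p=n^{-1}\sum_Ip_I$. Hence $P_0(I\mid Z)\le1/(n\bar p(Z))$ for every $I$. The likelihood ratio of the record is $\Lambda_\sigma=1-\frac12\Re\,\E_0[\Psi_\sigma\mid Z]$. Applying \eqref{eq:orth} to two copies of $(I,a)$ that are independent given $Z$, we find
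\[
\E_\sigma\E_0(\Lambda_\sigma-1)^2\le\frac14\,\E_0\sum_IP_0(I\mid Z)^2\le\frac14\,\E_0\frac1{n\bar p(Z)}\le\frac{|\mu|}{4n}.
\]
Since $\Lambda_\sigma\ge1/2$, the last part of Lemma~\ref{lem:change} completes the proof.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:explicit}
Let $B>0$, let $k$ be even with $2\le k\le S$, and let $g=e^{-3k/B}/(48k)$. Suppose that
\[
\binom Sk\ge\frac{16B^2}{g^2}\qquad\text{and}\qquad N\le\frac{\binom Sk}{4(1+5Sk^{5/2})^q}.
\]
Then every $q$-probe learner with $N$ blocks has loss at least $g/8$ on some network satisfying Assumption~\ref{as:link}.
\end{theorem}
\begin{proof}
Let $A_\sigma=\{\theta:\Delta_\sigma(\theta)>g/4\}$. By Lemma~\ref{lem:gap} and Markov's inequality, $\Pr_\sigma(\theta\in A_\sigma)\le4B^2/(ng^2)\le1/4$ for every $\theta$. Lemmas~\ref{lem:change} and~\ref{lem:block} then give $\E_\sigma P_\sigma(\hat\theta\in A_\sigma)\le1/4+1/4$. Fix $\sigma$ with $P_\sigma(\hat\theta\in A_\sigma)\le1/2$. Whenever $\hat\theta\notin A_\sigma$,
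\[
f_\sigma^*-f_\sigma(\hat\theta)\ge\big(f_0(\sigma)-f_0(\hat\theta)\big)+\Delta_\sigma(\sigma)-\Delta_\sigma(\hat\theta)\ge g/4.
\]
The left side is always nonnegative, so its mean is at least $g/8$.
\end{proof}

We can now state the main result. Its constants are not optimized.

\begin{theorem}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $B\ge1$, $0<\epsilon\le\epsilon_0/B^2$ and $D=B\ln(1/\epsilon)$. If $S\ge D^3$ and $1\le q\le D/60$, then
\[
\boxed{\,S^{D/21}\le N^*(S,q,B,\epsilon)\le S^{4D}.\,}
\]
\end{theorem}
\begin{proof}
Taking $\epsilon_0$ small makes $1/\epsilon$, $D$ and $S$ as large as needed. It also ensures $B\le\min\{D,\epsilon^{-1/2}\}$.

\emph{Lower bound.} Let $k$ be the largest even integer at most $D/7$, so that $k\ge D/8$. Then $e^{-3k/B}\ge\epsilon^{3/7}$ and $384k\le55\epsilon^{-1/2}\ln(1/\epsilon)<\epsilon^{-4/7}$. Hence $g/8>\epsilon$.

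Next, $\binom Sk\ge(S/k)^k\ge S^{2k/3}\ge D^{2k}$. This exceeds $16B^2/g^2=\mathcal O(D^4e^{6k})$. Finally, $1+5Sk^{5/2}\le S^2$. Theorem~\ref{thm:explicit} therefore applies to every $N\le\frac14S^{D/12-D/30}=\frac14S^{D/20}$, and in particular to every $N\le S^{D/21}$.

\emph{Upper bound.} We use one probe per block. Let $\lambda=\operatorname{arsinh}(1/B)\ge0.88/B$. From the identity $1+B^2\cos^2\alpha=\frac14B^2e^{2\lambda}|1+e^{-2\lambda+2\mathrm i\alpha}|^2$ we get
\[
\ln(1+B^2\cos^2\alpha)=\ln\frac{B^2e^{2\lambda}}4+2\sum_{j\ge1}\frac{(-1)^{j+1}}je^{-2\lambda j}\cos2j\alpha.
\]
Here $\cos2j\alpha$ is a polynomial of degree $j$ in $\cos^2\alpha$. The terms with $j>m$ contribute at most $e^{-2\lambda m}/(\lambda m)$ in modulus. With $m=\lceil\ln(4/\epsilon)/(2\lambda)\rceil$, we thus obtain a polynomial $p$ of degree $m$ with $|p(x)-\ln(1+x)|\le\epsilon/4$ on $[0,B^2]$.

The function $\tilde f(\theta)=\E\,p(|H(\theta,\omega)|^2)$ is within $\epsilon/4$ of $f$. It lies in the space of real-valued polynomials of degree at most $m$ in $\theta$ and at most $m$ in $\bar\theta$. This space has dimension $d\le(S+1)^{2m}$. Choose $d$ points of $\D^S$ that maximize the modulus of its interpolation determinant. By Cramer's rule, the associated Lagrange polynomials are bounded by one on $\D^S$.

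Probe each point in $\lceil64d^2B^2/\epsilon^2\rceil$ blocks, and average the values $p(|H|^2)$, which have modulus at most $2B$. Let $\hat f$ interpolate these averages. Each average has expected error at most $\epsilon/(4d)$, so $\E\sup|\hat f-\tilde f|\le\epsilon/4$. A maximizer of $\hat f$ then has loss at most $\epsilon$. Since $6m\le3.5D$ and $B^2/\epsilon^2\le e^{3D}$, the number of blocks is at most $65(S+1)^{3.5D}e^{3D}\le S^{4D}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:explicit} also covers regimes outside Theorem~\ref{thm:main}. Take $B=k$, so that each element has gain at most one. For fixed $k$ and $q$, a loss of $1/(8000k)$ requires $\Omega(S^{k-q})$ blocks. For $k=S/2$, with $S$ a large multiple of four, a loss of $1/(4000S)$ requires $e^{S/4}$ blocks, even with $S/(10\ln S)$ adaptive probes in each. With $S+1$ probes, Lemma~\ref{lem:full} reaches the same loss in $\widetilde{\mathcal O}(S^3)$ blocks. Since $\sigma\in\T^S$, these lower bounds also hold for an IRS with unit amplitudes.
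\end{remark}

\section{Case Study: Multiuser Sumrate Maximization}\label{sec:multi}

The losses above are a small fraction of a nat. With several users, a hidden configuration can cancel interference, and missing it costs far more. In this section $r=\min\{K,M\}\ge2$ and $\hr=\sum_{j=1}^r1/j$. Padding a channel with zero rows or columns does not change $R$, so we construct $r\times r$ channels.

\subsection{A Channel with Cancellable Leakage}

Fix an $r\times r$ matrix $U$ such that every square minor of $U+E$ has modulus at least one, for every diagonal $E$ with $\|E\|\le1$. A large multiple of a Cauchy matrix has this property. For $\Gamma\ge1$ and $\ell\in\C^r$, define
\[
G(\ell)=\big(I+U\diag(\ell)\big)\diag\big(\Gamma^{1/2},\Gamma^{1/4},\dots,\Gamma^{1/(2r)}\big).
\]
Antenna $j$ reaches user $j$ directly, and it leaks to all users with coefficient $\ell_j$.

\begin{lemma}\label{lem:gadget}
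There is a constant $C_r$ such that, with $e(\ell)=C_r\ln(2+\|\ell\|_\infty)$:
\begin{enumerate}
\item[(i)] $R(G(0))\ge\hr\ln\Gamma-C_r$;
\item[(ii)] $\ln\Gamma-C_r\le R(G(\ell))\le\hr\ln\Gamma+e(\ell)$ for all $\ell$;
\item[(iii)] $R(G(\ell))\le\ln\Gamma+e(\ell)$ if $\min_j|\ell_j|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), split the power equally. For the lower bound in (ii), note that the first column of $U$ is not parallel to the first basis vector. The first column of $I+U\diag(\ell)$ therefore has norm bounded away from zero, uniformly in $\ell$. Serve the best user from antenna $1$. The upper bound in (ii) follows from \eqref{eq:coop}.

For (iii), write $G=(U+E)\diag(\ell_j\Gamma^{1/(2j)})$ with $E=\diag(1/\ell_j)$. Fix a feasible $W$. Let $T$ be the set of users with SINR at least $4r$, and let $t=|T|$. The other users contribute at most $r\ln(1+4r)$, so assume $t\ge1$. Let $A=(GW)_{T,T}$ and let $A_0$ be its diagonal part. The SINR condition gives $A=A_0(I+F)$ with $\|F\|_F^2\le t/(4r)\le1/4$.

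Let $y\in\C^T$ list the signed maximal minors of the $t\times(t-1)$ matrix $(U+E)_{T,\{1,\dots,t-1\}}$, with $y=1$ if $t=1$. Then $y^\tp$ annihilates this matrix, and $1\le|y_i|\le\mathcal O_r(1)$. Writing $G_T$ for the rows of $G$ in $T$, we get
\[
\tfrac12\max_{i\in T}|A_{ii}|\le\|y^\tp A_0(I+F)\|\le\|y^\tp G_T\|=\mathcal O_r\big(\|\ell\|_\infty\Gamma^{1/(2t)}\big).
\]
User $i\in T$ has SINR at most $|A_{ii}|^2$. Summing the rates of these $t$ users gives (iii).
\end{proof}

We let the IRS control $\ell$ through fading that looks Gaussian to any few probes, yet often vanishes in one hidden direction.

\begin{lemma}\label{lem:hide}
Let $m\ge1$ be an integer, $s=4m-2$ and $\delta\in(0,1)$. There is a circularly symmetric random variable $X$, with $\Pr(X=0)=(1-\delta)/m$ and $\E|X|^2\le1$, that has the following property. For $\sigma\in\{\pm1\}^{\nu-1}$, let
\begin{equation}\label{eq:ngca}
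u=(1,\sigma)/\sqrt\nu,\qquad a=(I-uu^\tp)z+Xu,
\end{equation}
where $z\sim\mathcal{CN}(0,I_\nu)$ is independent of $X$. Let $\Pi$ be a fixed orthogonal projection on $\C^\nu$ of rank at most $d$, and let $\alpha=\|\Pi u\|$. Then the laws $Q_0$ of $\Pi z$ and $Q_\sigma$ of $\Pi a$ satisfy
\[
\KL(Q_0\|Q_\sigma)\le\frac2\delta(2\alpha^2)^s,\qquad\text{and}\qquad \E_\sigma(2\alpha^2)^s\le\Big(\frac{7(d+s)}\nu\Big)^s\quad\text{for uniform }\sigma.
\]
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\subsection{Multiplicative Loss}

\begin{theorem}\label{thm:multi}
For $r\ge2$ and $\eta\in(0,1)$ there are $c,C>0$, depending only on $r$ and $\eta$, such that the following holds. Let $S,q,L,m,N$ be positive integers and $\Gamma$ a real number with
\begin{equation}\label{eq:budget}
N\le\frac cL\bigg(\frac{S}{7rL(qr+4m)}\bigg)^{4m-2},\qquad \Gamma\ge S^{CL}.
\end{equation}
For every batch $q$-probe learner with $N$ blocks, there is a network of order $L$ with $\E B(\omega)^2\le\Gamma^2$ on which
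\[
\E f(\hat\theta)\le(1+\eta)\ln\Gamma,\qquad \max_{\theta\in\{\pm1\}^S}f(\theta)\ge(\rho-\eta)\ln\Gamma,\qquad\text{where }\rho=\hr-(\hr-1)\Big(1-\frac1m\Big)^L.
\]
For $L=1$, the network is cascaded.
\end{theorem}
\begin{proof}
Set $\delta=\eta/(8\hr)$, $c=\delta^3$, $\gamma^2=2rL/\delta$ and $\nu=\lfloor S/(rL)\rfloor+1$. Condition \eqref{eq:budget} implies $2\le\nu\le S$ and
\[
NL\zeta\le\delta^3,\qquad\text{where }\zeta=\big(7(qr+4m)/\nu\big)^{4m-2}.
\]

\emph{The network.} Form $rL$ surfaces of $\nu-1$ elements each, indexed by $j\le r$ and $l\le L$, and leave any other elements unused. Let $\theta_{jl}$ be the configuration of surface $(j,l)$, and put $x_{jl}=(1,\theta_{jl})$. Draw independent uniform secrets $\sigma_1,\dots,\sigma_L$, with associated unit vectors $u_l$. The state consists of independent vectors $a_1,\dots,a_L$ as in \eqref{eq:ngca}, and
\[
H(\theta,\omega)=G(\ell),\qquad \ell_j=\prod_{l=1}^L\gamma\,a_l^\tp x_{jl}.
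\]
Thus the leakage of antenna $j$ passes through $L$ surfaces in turn. For $L=1$, each element affects one column of $H$, so \eqref{eq:cascade} holds. Since $\E a_la_l^{\mathsf H}\preceq I$, we have $\E B(\omega)^2=\mathcal O_r(\Gamma(\gamma\nu)^{2L})\le\Gamma^2$ for large $C$. For the same reason, Jensen's inequality gives $\E\,e(\ell)\le C'L\ln S$ for every $\theta$, where $C'=C'(r,\eta)$.

\emph{The hidden configuration.} Set $\theta_{jl}=\sigma_l$ for all $j,l$. Then $a_l^\tp x_{jl}=\sqrt\nu X_l$, so $\ell=0$ as soon as one $X_l$ vanishes. By concavity, this has probability at least $(1-\delta)(1-(1-1/m)^L)$. Parts (i) and (ii) of Lemma~\ref{lem:gadget} give $f(\theta)\ge(\rho-\delta\hr)\ln\Gamma-C_r$.

\emph{Other configurations.} Call $\theta$ \emph{aligned} if, for some $l$, the projection of $u_l$ on the span of $\bar x_{1l},\dots,\bar x_{rl}$ has squared norm above $1/2$. Suppose $\theta$ is not aligned. Given $X_l$, the variable $a_l^\tp x_{jl}$ is complex Gaussian with variance $\|x_{jl}\|^2-|u_l^\tp x_{jl}|^2\ge1/2$. Its modulus is below $1/\gamma$ with probability at most $2/\gamma^2=\delta/(rL)$. Hence $\min_j|\ell_j|\ge1$ with probability at least $1-\delta$, and Lemma~\ref{lem:gadget} gives
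\[
f(\theta)\le(1+\delta\hr)\ln\Gamma+C'L\ln S.
\]
For aligned $\theta$ we still have $f(\theta)\le\hr\ln\Gamma+C'L\ln S$.

\emph{The output is rarely aligned.} Let $P_0$ make the $a_l$ independent standard complex Gaussian vectors. A batch of $q$ probes depends on each $a_l$ only through a fixed projection of rank at most $qr$. By Lemma~\ref{lem:hide}, Lemma~\ref{lem:change} applies with $\kappa=2L\zeta/\delta$. By Lemma~\ref{lem:hide} and Markov's inequality, a fixed $\theta$ is aligned with probability at most $L\zeta$ over the secrets. So for some choice of secrets, $\hat\theta$ is aligned with probability at most $L\zeta+\sqrt{NL\zeta/\delta}\le2\delta$. For that choice,
\[
\E f(\hat\theta)\le(1+3\delta\hr)\ln\Gamma+C'L\ln S.
\]
Taking $C$ large absorbs the additive terms in both estimates.
\end{proof}

The factor $\hr$ is the limit of any such construction, because the random IRS used as a baseline in \cite{hpk} already attains it.

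\begin{lemma}\label{lem:random}
For every network of order $L$, a configuration $\theta$ drawn uniformly from $\T^S$ satisfies
\[
f^*\le\hr\,\E f(\theta)+2rL\ln(S+1)+2r\ln(1+KM).
\]
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{corollary}\label{cor:ratio}
Fix $r\ge2$ and $\eta\in(0,1)$. The following hold for every batch learner once $S$ is large enough.
\begin{enumerate}
\item[(a)] Fix $\beta\in(0,1]$, $p>0$ and an integer $m$ with $\beta(4m-2)>p$. If $q=\mathcal O(S^{1-\beta})$ and $N\le S^p$, then $f^*\ge\big(1+\frac{\hr-1}m-\eta\big)\E f(\hat\theta)$ on some cascaded network with $f^*>0$ and $\E B(\omega)^2\le S^{\mathcal O(1)}$.
\item[(b)] There is $c'=c'(r,\eta)>0$ such that, if $q\le c'\sqrt S$ and $N\le e^{c'\sqrt S}$, then $f^*\ge(\hr-\eta)\E f(\hat\theta)$ on some network of order $L\le\sqrt S$ with $f^*>0$ and $\E B(\omega)^2\le S^{\mathcal O(L)}$.
\end{enumerate}
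\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:multi} with $\eta/(4\hr)$ in place of $\eta$ and with $\Gamma=S^{CL}$. The resulting ratio is at least $\rho-\eta/2$. For (a), take $L=1$. For (b), take $m=\lceil c'\sqrt S\rceil$ and $L=\lceil m\ln(4\hr/\eta)\rceil$, so that $\rho\ge\hr-\eta/4$. For small $c'$ we have $L\le\sqrt S$, and the base of the power in \eqref{eq:budget} is at least $e$.
\end{proof}

\begin{remark}
On the networks of part (a), Lemma~\ref{lem:full} gets within any fixed loss using $\widetilde{\mathcal O}(S)$ blocks of $S+1$ probes. Unlike those of Section~\ref{sec:single}, the multiuser networks have unbounded fading, and we do not claim that they satisfy the weak concavity condition (A4) of \cite{hpk}. Theorem~\ref{thm:multi} is a statement about the sumrate problem itself.
\end{remark}

\section{Conclusions}

A few effective channels per block are enough for stationarity, but they do not give a polynomial guarantee of near-optimality. For a bounded single link, in the range of Theorem~\ref{thm:main}, the cost of optimality is $S^{\Theta(B\ln(1/\epsilon))}$ blocks. For several users at high SNR, a batch learner with a bounded number of probes and a fixed polynomial budget improves the worst-case ratio of random phases by at most a constant factor. These are worst-case statements over fading laws, and they do not conflict with the Rician simulations of \cite{hpk}. They show that a proof of near-optimality must use further properties of the fading law. We leave open whether the ratio $1+(\hr-1)/m$ can be attained on all cascaded networks with $S^{\mathcal O(m)}$ blocks.

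\section*{Appendices}

\subsection*{A. Proof of Lemma~\ref{lem:hide}}

Let $\mathcal L_j$ be the Laguerre polynomials. They form an orthonormal basis for the weight $e^{-t}$ on $[0,\infty)$, with $\mathcal L_j(0)=1$ and $|\mathcal L_j(t)|\le e^{t/2}$ for $t\ge0$. Their generating function is $\sum_jv^j\mathcal L_j(t)=(1-v)^{-1}e^{-tv/(1-v)}$; see \cite{szego}.

\emph{Construction of $X$.} The polynomial $p=\sum_{j<m}\mathcal L_j$ reproduces evaluation at $0$ on polynomials of degree below $m$. It is therefore the orthogonal polynomial of degree $m-1$ for the weight $te^{-t}$. Its zeros, together with $0$, are the nodes of the Gauss--Radau rule for $e^{-t}$. This rule has positive weights and is exact up to degree $2m-2$. Let $V$ be a random variable with this discrete law. From $\E p(V)=1$ and $p(0)=m$ we get $\Pr(V=0)=1/m$.

Interpolate $e^{t/2}$ once at $0$ and twice at each other node. The Hermite remainder formula shows that the interpolant, of degree at most $2m-2$, lies below $e^{t/2}$ on $[0,\infty)$. Thus $\E e^{V/2}\le\int_0^\infty e^{-t/2}dt=2$.

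Let $X$ be $\mathcal{CN}(0,1)$ with probability $\delta$, and $\sqrt V$ times an independent uniform phase otherwise. Then $X$ has the stated atom, and $\E|X|^2\le1$. Moreover, $\E\mathcal L_j(|X|^2)$ vanishes for $1\le j\le2m-2$ and has modulus at most $2$ for all $j$.

\emph{The divergence.} By construction, $Q_\sigma\ge\delta Q_0$. If $\alpha^2>1/2$, the bound $\ln(1/\delta)$ of Lemma~\ref{lem:change} suffices. If $\alpha=0$, the two laws agree. So let $0<\alpha^2\le1/2$.

The component of $\Pi a$ along $\Pi u/\alpha$ is $Y=\alpha X+\sqrt{1-\alpha^2}\,z'$, with $z'\sim\mathcal{CN}(0,1)$ independent of $X$. The remaining components are standard Gaussian and independent of $Y$. The likelihood ratio is thus a function of $|Y|^2$, and it is bounded because $V$ is bounded and $0<\alpha<1$. Integrating the generating function over $z'$ gives $\E\mathcal L_j(|Y|^2)=\alpha^{2j}\E\mathcal L_j(|X|^2)$. By Parseval's identity,
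\[
\chi^2(Q_\sigma\|Q_0)\le\sum_{j\ge2m-1}4\alpha^{4j}\le\tfrac{16}3\alpha^{2s}\le2(2\alpha^2)^s.
\]
Lemma~\ref{lem:change} now gives the first estimate.

\emph{The overlap.} Multiplying $u$ by a random sign leaves $\alpha$ unchanged and turns $\sqrt\nu\,u$ into a vector $\varepsilon$ of independent signs. The real and imaginary parts of a basis of the range of $\Pi$ span a real subspace of dimension at most $2d$. Its projection $\Pi'$ satisfies $\|\Pi\varepsilon\|\le\|\Pi'\varepsilon\|$. For a real standard Gaussian vector $x$, we have $\E[x\mid\operatorname{sign}x]=\sqrt{2/\pi}\operatorname{sign}x$. Jensen's inequality and the moments of the chi-square law give
\[
\E\|\Pi'\varepsilon\|^{2s}\le(\pi/2)^s\,\E\|\Pi'x\|^{2s}\le\big(\pi(d+s)\big)^s.
\]
Since $2\pi<7$, the second estimate follows. \qed

\subsection*{B. Proof of Lemma~\ref{lem:random}}

Let $D_t$ be the largest squared modulus of a $t\times t$ minor of a channel $H$, with $D_0=1$. Suppose $D_t>0$, and let $A$ be a submatrix attaining it. By Cramer's rule, $\|A^{-1}\|_F^2\le t^2D_{t-1}/D_t$. Zero-forcing with $A^{-1}/\|A^{-1}\|_F$ therefore gives $R(H)\ge t\ln\big(D_t/(t^2D_{t-1})\big)$. Dividing by $t$ and summing shows that every minor $p$ of $H$ satisfies
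\begin{equation}\label{eq:zf}
\ln|p|^2\le\hr\,R(H)+2r\ln r.
\end{equation}

For a polynomial $p$ on $\C^S$, let $\mathcal M(p)=\exp\E\ln|p(\theta)|$ with $\theta$ uniform on $\T^S$. Mahler's inequality \cite{mahler} states that the $j$-th coefficient of a univariate polynomial of degree at most $d$ has modulus at most $\binom dj\mathcal M(p)$. Apply it one variable at a time to a polynomial of total degree at most $d$. Each coefficient is then bounded by the corresponding multinomial coefficient times $\mathcal M(p)$. Summing these bounds gives
\begin{equation}\label{eq:mahler}
\max_{\D^S}|p|\le(S+1)^d\,\mathcal M(p).
\end{equation}

Now fix $\omega$ and $\theta'\in\D^S$. Let $p(\theta)$ be the minor of $H(\theta,\omega)$ that is largest in modulus at $\theta'$. It has degree at most $rL$, and there are at most $(1+KM)^r$ minors. Applying \eqref{eq:coop}, \eqref{eq:mahler} and \eqref{eq:zf} in turn,
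\begin{align*}
R(H(\theta',\omega))&\le\ln|p(\theta')|^2+r\ln(1+KM)\\
&\le\E_\theta\ln|p(\theta)|^2+2rL\ln(S+1)+r\ln(1+KM)\\
&\le\hr\,\E_\theta R(H(\theta,\omega))+2r\ln r+2rL\ln(S+1)+r\ln(1+KM).
\end{align*}
Use $r^2\le KM$, average over $\omega$, and take the supremum over $\theta'$. \qed

\end{document}
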